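# Coalition and Group Announcements in Generic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public announcements can be removed from a formula by reduction axioms, whereas group and coalition announcements cannot. We ask whether they can be removed effectively over some class of models that is still large enough to satisfy every consistent epistemic formula. For two or more agents, the answer depends on the supply of propositional variables. If the supply is countably infinite, such classes exist, and they all have the same logic. This is the logic of almost all models on the countably branching tree frame, in the sense of Baire category. It is decidable and has a finitary axiomatisation, in which group announcements are refinement quantifiers and coalition announcements are definable from group announcements. If the supply is finite and non-empty, every class satisfying all consistent epistemic formulas has an undecidable logic, so no effective reduction exists.

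## 1 Introduction

Dana, Emil and Farah are waiting to hear whether a proposal has been accepted. The committee's clerk tosses a coin and shows it to Dana. He then tells Emil whether the coin matches the decision, with heads standing for acceptance. So far, nobody has learnt anything about the decision. But if Dana and Emil both say aloud what they know, everybody learns it. If only Dana speaks, Emil learns the decision while Dana and Farah do not, so a public announcement works as a private message. A description of the agents' knowledge that mentions only the decision reveals neither of these abilities.

The effect of a given announcement is described by Public Announcement Logic (**PAL**) [17], whose axioms reduce every formula to an epistemic one. Group Announcement Logic (**GAL**) [1] adds formulas $\langle G\rangle\varphi$, saying that the agents in $G$ have a joint announcement that brings about $\varphi$. In Coalition Announcement Logic (**CAL**) [2], $\langle\![G]\!\rangle\varphi$ says that they have one that works against all simultaneous announcements by the other agents. Galimullin and Alechina [13] combined the two in the logic **CoRGAL**. They introduced relativised group announcements to separate the two quantifiers of the coalition operator, and used them in an infinitary axiomatisation (see also [12]).

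The quantified operators have no reduction axioms over the class of all models, and their logics are undecidable [3]. They also violate natural principles. Two that were left open in [13], with $A$ the set of all agents, are

$$\langle G\rangle[A\setminus G]\varphi\to\langle\![G]\!\rangle\varphi
\qquad\text{and}\qquad
\langle\![G]\!\rangle\langle\![G]\!\rangle\varphi\to\langle\![G]\!\rangle\varphi .$$

The first is refuted in [4], and the second was recently refuted by Dolgorukov [10]. Better behaved logics have been sought by restricting what may be announced [8], or by adding memory to the models and the language [5]. A survey is given in [7].

In this paper we keep the language and the semantics, and ask a question that seems not to have been considered. *Can group and coalition announcements be given reduction axioms by restricting the class of models, without validating any new epistemic formula?* Assuming at least two agents, we prove the following.

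- With countably infinitely many variables, they can, and the resulting logic is unique (Proposition 2.18). It is decidable, and it is the logic of a comeagre set of tree models (Proposition 2.17). Both principles above belong to it.
- With a finite non-empty set of variables, every class that validates no new epistemic formula has an undecidable logic (Proposition 2.23).

The models behind the first result contain so many devices like the clerk's coin that announcements can bring about whatever a refinement can. That a refinement is a bisimulation followed by a restriction is due to Bozzelli et al. [6]. Refinement quantifiers over epistemic models were eliminated by Hales, French and Davies [15]. Our existence and uniqueness arguments follow the pattern of Robinson's generic models and model companions [16], whose connection with propositional quantifiers is developed in [14]. For the second result we borrow the idea of using quantified announcements to test modal equivalence [11, 3], and the idea behind the reduction of acyclic database joins [18].

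## 2 Generic Coalition and Relativised Group Announcement Logic

### 2.1 Syntax and Semantics

We fix a finite set $A$ of at least two agents and a non-empty, at most countable set $P$ of variables. For $G\subseteq A$ we write $\overline G$ for $A\setminus G$.

**Definition 2.1** (Language [13]). Formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid[\varphi]\varphi\mid[G,\varphi]\varphi\mid[\!\langle G\rangle\!]\varphi,$$

where $p\in P$, $a\in A$ and $G\subseteq A$. The duals of the four modalities are $\widehat K_a$, $\langle\chi\rangle$, $\langle G,\chi\rangle$ and $\langle\![G]\!\rangle$. We abbreviate $[G,\top]$ to $[G]$ and $\langle G,\top\rangle$ to $\langle G\rangle$. A formula is *epistemic* if its only modalities are the $K_a$. The symbol $\psi_G$ ranges over formulas $\bigwedge_{a\in G}K_a\psi_a$ with every $\psi_a$ epistemic.

**Definition 2.2** (Semantics [13]). A *model* $M=(W,\sim,V)$ consists of a non-empty set of states, an equivalence relation $\sim_a$ for each agent, and a valuation. We write $[w]_a$ for the $a$-class of $w$, $M|U$ for the restriction of $M$ to $U$, and $M^\chi$ for its restriction to the states satisfying $\chi$. The clauses for variables, connectives and $K_a$ are the usual ones. At $(M,w)$:

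- $[\chi]\varphi$ holds iff $\chi$ is false or $(M^\chi,w)\models\varphi$;
- $[G,\chi]\varphi$ holds iff $\chi$ holds and $[\psi_G\wedge\chi]\varphi$ holds for all $\psi_G$;
- $[\!\langle G\rangle\!]\varphi$ holds iff for every $\psi_G$ there is a $\psi_{\overline G}$ such that $\psi_G\to\langle\psi_G\wedge\psi_{\overline G}\rangle\varphi$ holds.

As observed in [13], the last clause amounts to

$$(M,w)\models[\!\langle G\rangle\!]\varphi\quad\text{iff}\quad(M,w)\models\langle\overline G,\psi_G\rangle\varphi\ \text{ for all }\psi_G.\tag{1}$$

Formulas of **PAL** have a computable translation $t$ into equivalent epistemic formulas [9]. All formulas are invariant under bisimulation. This follows by induction, since a bisimulation restricts to a bisimulation between the updated models.

**Definition 2.3** (Dense and reductive classes). The *logic* of a class $\mathcal C$ of models is the set of formulas true at all states of all its members. The class is *dense* if every satisfiable epistemic formula is true at some state of some member. It is *reductive* if it is dense and every formula is equivalent over $\mathcal C$ to an epistemic formula.

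Thus a **PAL** formula belongs to the logic of a dense class only if it is valid.

**Definition 2.4** (Refinement [6]). Let $B\subseteq A$. A pointed model $(N,v)$ is a *$B$-refinement* of $(M,w)$ if some relation $Z$ with $wZv$ satisfies the following whenever $xZy$.

- *Atoms:* $x$ and $y$ satisfy the same variables.
- *Back:* for all $a\in A$ and $y'\sim_a y$, there is $x'\sim_a x$ with $x'Zy'$.
- *Forth:* for all $a\notin B$ and $x'\sim_a x$, there is $y'\sim_a y$ with $x'Zy'$.

We also need a bounded version. Fix $B$ and a finite $Q\subseteq P$. Write $x\succeq_0y$ if $x$ and $y$ agree on $Q$. Write $x\succeq_{n+1}y$ if they agree on $Q$ and satisfy Back and Forth with $\succeq_n$ in place of $Z$.

For $B=\emptyset$ this is $n$-bisimilarity $\equiv_n$, whose classes we call *$n$-types*. There are finitely many $n$-types, each defined by an epistemic formula. They can be listed effectively, because epistemic logic is decidable. An $(n+1)$-type consists of a valuation of $Q$ and a set of $n$-types for each agent. Hence, for any $B$, the relation $\succeq_n$ depends only on $n$-types and is computable on them.

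Let $\varphi$ be epistemic, with modal depth $n$ and set of variables $Q$. We define $E_B\varphi$ to be the disjunction of the $n$-types $\sigma$ such that $\sigma\succeq_n\sigma'$ for some $n$-type $\sigma'$ satisfying $\varphi$. This is an epistemic formula, computable from $B$ and $\varphi$.

**Definition 2.5** (Tree models). Form a graph whose nodes are the states of a model and the classes of each agent, and join each state to its class for each agent. The model is a *tree model* if this graph is a tree. Once a state is chosen as the root, each $a$-class has a unique member nearest to the root, called its *head*. The other members are the *$a$-children* of the head, which is their *parent*.

A model is *ample* if, for every state $u$ and agent $a$, infinitely many states of $[u]_a$ are bisimilar to $u$.

**Lemma 2.6.** *Let $\varphi$ be epistemic.*

1. *Let $M$ be an ample tree model with root $w$, and let $(M,w)\models E_B\varphi$. Then $(M|U,w)\models\varphi$ for some $U\ni w$ that is closed under parents and is a union of $b$-classes for each $b\notin B$.*
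2. *A pointed model satisfies $E_B\varphi$ iff it has a $B$-refinement satisfying $\varphi$.*

The second item is a form of the elimination theorem of [15]. Both items are proved in Appendix A.

### 2.2 Axiomatisation and Some Logical Properties

In this subsection and the next, $P$ is infinite.

Dana's announcement can rule out a possibility for Emil, but not for Dana. Accordingly, we define the *audience* of a group to be

$$G^\circ=\{b\in A: G\not\subseteq\{b\}\}.$$

So $\emptyset^\circ=\emptyset$, $\{a\}^\circ=A\setminus\{a\}$, and $G^\circ=A$ if $G$ has at least two members.

**Definition 2.7.** The system $\mathbf{CoRGAL}^*$ has the axioms of **S5** and the reduction axioms of **PAL** (A0–A9 in [13]), together with

$$\begin{array}{ll}
(B1)&[G,\chi]\varphi\leftrightarrow\langle\chi\rangle[G]\varphi,\\
(B2)&\langle\![G]\!\rangle\varphi\leftrightarrow\langle G\rangle[\overline G]\varphi,\\
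(B3)&\langle G\rangle\varphi\leftrightarrow E_{G^\circ}\varphi\quad\text{for epistemic }\varphi.
\end{array}$$

Its rules are modus ponens, necessitation for each $K_a$, and replacement of provable equivalents.

In every model, refinements bound what a group can do.

**Proposition 2.8.** *For epistemic $\chi$ and $\varphi$, the formula $\langle G,\chi\rangle\varphi\to[\chi]E_{G^\circ}\varphi$ is valid.*

*Proof.* Suppose that $\chi$ and $\langle G,\chi\rangle\varphi$ hold at $(M,w)$. Then $(M^{\psi_G\wedge\chi},w)\models\varphi$ for some $\psi_G$ true at $w$. If $b\notin G^\circ$, then $G\subseteq\{b\}$, so $\psi_G$ is constant on $b$-classes. The identity relation therefore makes $(M^{\psi_G\wedge\chi},w)$ a $G^\circ$-refinement of $(M^\chi,w)$. Apply Lemma 2.6(2). ∎

We single out the models in which this bound is attained, and remains attained after announcements.

**Definition 2.9** (Rich models). A model is *rich* if, for all $G$ and all epistemic $\tau,\chi,\varphi$, each of its states satisfies

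$$\langle\tau\rangle\langle\chi\rangle E_{G^\circ}\varphi\ \to\ \langle\tau\rangle(\chi\wedge\langle G,\chi\rangle\varphi).\tag{2}$$

In any model, the consequent of (2) holds iff $\langle\tau\rangle\langle\psi_G\wedge\chi\rangle\varphi$ holds for some $\psi_G$.

Define a computable translation $\varphi\mapsto\varphi^*$ into epistemic formulas. It fixes variables, commutes with the connectives and with $K_a$, and satisfies

$$\begin{aligned}
([\chi]\varphi)^*&=t([\chi^*]\varphi^*),\\
([G,\chi]\varphi)^*&=t(\langle\chi^*\rangle\neg E_{G^\circ}\neg\varphi^*),\\
([\!\langle G\rangle\!]\varphi)^*&=\neg E_{G^\circ}\neg E_{\overline G^\circ}\varphi^*.
\end{aligned}$$

**Proposition 2.10.** *Every formula $\varphi$ is equivalent to $\varphi^*$ over rich models. Every non-empty update of a rich model is rich.*

*Proof.* Since $(M^\sigma)^\tau=M^{\langle\sigma\rangle\tau}$, richness is preserved by updates with epistemic formulas. By Proposition 2.8, and by (2) with $\tau=\top$, rich models satisfy

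$$\langle G,\chi\rangle\varphi\leftrightarrow[\chi]E_{G^\circ}\varphi\qquad\text{for epistemic }\chi,\varphi.\tag{3}$$

We prove the equivalence by induction on formulas, for all rich models at once. The epistemic cases are immediate.

*Cases $[\chi]\varphi$ and $[G,\chi]\varphi$.* By the induction hypothesis we may replace $\chi$ by $\chi^*$. The models in which $\varphi$ is evaluated are then epistemic updates, hence rich, so we may replace $\varphi$ by $\varphi^*$. This settles the first case, and the second follows from (3).

*Case $[\!\langle G\rangle\!]\varphi$.* As before, we may replace $\varphi$ by $\varphi^*$. By (1) and (3), the formula holds iff $[\psi_G]E_{\overline G^\circ}\varphi^*$ holds for all $\psi_G$. This says that $[G]E_{\overline G^\circ}\varphi^*$ holds, and another use of (3) gives the translation.

It follows that every update of a rich model is an epistemic update, which proves the second claim. ∎

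**Proposition 2.11.** $\mathbf{CoRGAL}^*$ *is sound for rich models.*

*Proof.* By Lemma 2.6(2), $E_B$ respects logical equivalence. So the two sides of each of (B1)–(B3) have equivalent translations, and Proposition 2.10 applies. Replacement of equivalents is sound because rich models are closed under updates. The remaining axioms and rules are standard. ∎

Axiom (B2) contains the first principle from the introduction. The second is the case $G=H$ of item 2 below.

**Proposition 2.12.** *The following hold in rich models.*

1. $\langle G\rangle\varphi\leftrightarrow\langle A\rangle\varphi$, *if $G$ has at least two members.*
2. $\langle\![G]\!\rangle\langle\![H]\!\rangle\varphi\to\langle\![G\cup H]\!\rangle\varphi$.

*Proof.* Item 1 holds because $G^\circ=A^\circ$.

By (B2), the antecedent of item 2 is $\langle G\rangle[\overline G]\langle H\rangle[\overline H]\varphi$. Letting $\overline G$ announce a tautology gives $\langle G\rangle\langle H\rangle[\overline H]\varphi$. Consecutive group announcements can be merged [1], so we obtain $\langle G\cup H\rangle[\overline H]\varphi$. As $\overline{G\cup H}\subseteq\overline H$, the consequent follows by (B2). ∎

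Call the game of $G$ against $\overline G$ for the goal $\varphi$ *determined* at a state if $\langle\![G]\!\rangle\varphi\vee\langle\![\overline G]\!\rangle\neg\varphi$ holds there.

**Proposition 2.13.** *In a rich model, every game in which neither side is a singleton is determined. If one side is $\{a\}$, then some game is undetermined at every state satisfying $p\wedge\neg K_ap$.*

*Proof.* If one side is empty, determinacy is an instance of $\langle A\rangle\varphi\vee[A]\neg\varphi$.

Suppose that both sides have at least two members. The two disjuncts are equivalent to $E_A\neg E_A\neg\varphi^*$ and $E_A\neg E_A\varphi^*$. The one-state restriction $M|\{w\}$ is an $A$-refinement of $(M,w)$, and all of its own refinements are bisimilar to it. So the first disjunct holds if this restriction satisfies $\varphi^*$, and the second holds otherwise.

For the last claim we may assume by symmetry that $G=\{a\}$. Take $b\ne a$ and $\varphi=K_bK_ap\vee K_b\neg K_ap$. In any model, replacing $\sim_b$ by the identity gives a $G^\circ$-refinement satisfying $\varphi$. Hence $\langle\![\overline G]\!\rangle\neg\varphi$ is false.

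Now let $(N,v)$ be a $G^\circ$-refinement of a state satisfying $p\wedge\neg K_ap$. By Forth for $a$, it satisfies this formula too. Form a model with states $(u,0)$ for all $u$ in $N$ and $(u,1)$ for all $u$ satisfying $p$. Valuation and relations are inherited from the first coordinate, except that $a$ also observes the second. Pointed at $(v,0)$, this is an $\{a\}$-refinement of $(N,v)$, and so a $\overline G^\circ$-refinement. It falsifies $\varphi$, since $K_ap$ is false at $(v,0)$ and true at $(v,1)$. Hence $\langle\![G]\!\rangle\varphi$ is false as well. ∎

The two refinements in this proof also show that a rich model with a state satisfying $p\wedge\neg K_ap$ is infinite. The agents can switch $\varphi$ on and off for ever while keeping $\neg K_ap$ true, and every switch deletes a state.

### 2.3 Completeness and Uniqueness

We now show that rich models exist in abundance.

**Definition 2.14** (The space of tree models). The states of the frame $\mathbb T$ are the finite words $(a_1,i_1)\cdots(a_k,i_k)$ over $A\times\mathbb N$ in which consecutive agents differ. Its $a$-classes are the sets $\{u\}\cup\{u(a,i):i\in\mathbb N\}$, where $u$ does not end with agent $a$.

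Let $\mathbb M$ be the set of models on $\mathbb T$. Its topology is generated by the sets $\{M:(M,u)\models\theta\}$, where $u$ is a state and $\theta$ is epistemic. A subset is *comeagre* if it includes a countable intersection of dense open sets.

Every countable pointed model is bisimilar to one on $\mathbb T$ (Appendix A). Every satisfiable epistemic formula has a finite model, so a topologically dense subset of $\mathbb M$ is a dense class in the sense of Definition 2.3.

**Lemma 2.15.** *Comeagre subsets of $\mathbb M$ are dense. The ample models are dense in $\mathbb M$.*

*Proof.* Identify $M$ with the set of pairs $(u,\theta)$ such that $\theta$ is epistemic and $(M,u)\models\theta$. A set of pairs arises in this way iff it obeys the truth clauses. These form countably many conditions, each open or closed. So $\mathbb M$ is a $G_\delta$ subspace of Cantor space, and Baire's theorem gives the first claim.

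For the second, take $M\in\mathbb M$ and a finite set $S$ of states. Let $m$ exceed every index occurring in $S$. We define $f:\mathbb T\to\mathbb T$ by recursion, fixing the empty word. If $u$ does not end with $a$, let $f$ map $\{u(a,i):i\in\mathbb N\}$ onto $[f(u)]_a$, taking each value infinitely often. When $f(u)=u$, do this so that $u(a,i)$ is fixed for $i<m$.

Give each $u$ the valuation that $f(u)$ has in $M$. Then $f$ is a bisimulation from the new model to $M$, and it fixes $S$. So the new model is ample and agrees with $M$ on all formulas at the states of $S$. ∎

**Proposition 2.16.** *The rich models in $\mathbb M$ form a comeagre set. In particular, the class of rich models is reductive.*

*Proof.* Fix a state $w$, a group $G$ and epistemic formulas $\tau,\chi,\varphi$. The set of models satisfying (2) at $w$ is open, because it is defined by a countable disjunction of **PAL** formulas. There are countably many such sets, so it suffices to show that each is dense.

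Take a non-empty basic open set $O$, given by finitely many formulas at finitely many states, and an ample $M\in O$. If the antecedent of (2) fails at $(M,w)$, we are done.

Otherwise, root $\mathbb T$ at $w$, and let $N$ be the connected component of $w$ in $(M^\tau)^\chi$. It is a tree model. It is ample, because bisimilar states survive together and remain bisimilar. Lemma 2.6(1), with $B=G^\circ$, gives a set $U$ such that $(N|U,w)\models\varphi$. For $a\in G$, let $X_a$ be the union of those $a$-classes of $\mathbb T$ that meet $U$.

We claim that $U$ is the component of $w$ in the restriction of $N$ to the states lying in every $X_a$. Certainly $U$ is connected and is included in every $X_a$. Suppose that $u\in U$ and $u\sim_bv$, where $v$ is in $N$ but not in $U$. Then $b\in G^\circ$, so there is an $a\in G\setminus\{b\}$. The head of $[u]_b$ is in $U$, so $v$ is a $b$-child and therefore heads its own $a$-class. Since $U$ is closed under parents, that class misses $U$. Thus $v\notin X_a$, which proves the claim.

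As $P$ is infinite, there are distinct variables $q_a$, for $a\in G$, that occur neither in $\tau,\chi,\varphi$ nor in the definition of $O$. Obtain $M'$ from $M$ by making $q_a$ true exactly on $X_a$. Then $M'\in O$. In $(M')^\tau$, the formula $K_aq_a$ holds exactly at the surviving states of $X_a$. By the claim,

$$(M',w)\models\langle\tau\rangle\Big\langle\bigwedge_{a\in G}K_aq_a\wedge\chi\Big\rangle\varphi,$$

so $M'$ satisfies (2) at $w$.

The last assertion follows from Lemma 2.15 and Proposition 2.10. ∎

**Proposition 2.17** (Completeness). *For infinite $P$, the following are equivalent, and it is decidable whether they hold.*

1. *$\varphi$ is a theorem of* $\mathbf{CoRGAL}^*$.
2. *$\varphi$ is true throughout every rich model.*
3. *$\varphi$ is true throughout every model in some comeagre subset of $\mathbb M$.*
4. *$\varphi^*$ is valid.*

*Proof.* Item 1 implies item 2 by Proposition 2.11, and item 2 implies item 3 by Proposition 2.16.

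Assume item 3. The rich members of the given set again form a comeagre set, hence a dense class. The epistemic formula $\varphi^*$ is true throughout this class, so it is valid.

Assume item 4. By completeness of **S5**, $\varphi^*$ is a theorem. So is $\varphi\leftrightarrow\varphi^*$, by induction on $\varphi$. In the induction step, we first replace the immediate subformulas by their translations. We then remove the outermost operator, if it is not epistemic, using (B1)–(B3) and the **PAL** axioms. This gives item 1.

Item 4 is decidable because the translation is computable. ∎

Finally, we show that our choice of axioms was forced.

**Proposition 2.18** (Uniqueness). *For infinite $P$, a class is reductive iff it is dense and all its members are rich. The logic of every reductive class is* $\mathbf{CoRGAL}^*$.

*Proof.* A dense class of rich models is reductive by Proposition 2.10. Its logic contains $\varphi$ iff $\varphi^*$ is valid, so this logic is $\mathbf{CoRGAL}^*$.

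Conversely, let $\mathcal C$ be reductive, and let $\beta\to\alpha$ be an instance of (2). Choose an epistemic $\theta$ equivalent to $\alpha$ over $\mathcal C$. For every $\psi_G$, the **PAL** formula

$$\langle\tau\rangle\langle\psi_G\wedge\chi\rangle\varphi\to\theta$$

is true throughout $\mathcal C$, and is therefore valid. Hence $\alpha\to\theta$ is valid.

Rich models satisfy $\beta\to\alpha$, and so they satisfy $\beta\to\theta$. The latter is a **PAL** formula and the rich models are dense, so it is valid. As $\theta$ and $\alpha$ are equivalent over $\mathcal C$, the formula $\beta\to\alpha$ is true throughout $\mathcal C$. Thus all members of $\mathcal C$ are rich. ∎

These results also have a consequence for the class of all models. If $\varphi$ is equivalent over all models to an epistemic formula $\theta$, then $\theta\leftrightarrow\varphi^*$ holds in rich models and is therefore valid. So the translation computes an epistemic equivalent whenever one exists.

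### 2.4 Finitely Many Variables

From now on $P$ is finite and non-empty. The difference this makes is that a single epistemic formula can guarantee that the agents are able to produce a prescribed finite tree model, up to bisimilarity.

**Lemma 2.19.** *If $\Phi$ is true at a state of a finite tree model, then $\langle A\rangle\Phi$ is satisfiable in every dense class.*

*Proof.* Let $F$ be a finite tree model with $(F,w)\models\Phi$. We take types over $Q=P$, and choose $n$ so that $n$-bisimilar states of $F$ are bisimilar. A *copy* of $F$ in a model $M$ is a map $g:F\to M$ that preserves every $\sim_c$ and sends each state to a state of the same $(n+1)$-type.

For each $u\in F$ there is an epistemic formula $\rho_u$ that is true at $x$ iff some copy sends $u$ to $x$. To write it, root $F$ at $u$ and work up from the leaves. The formula for a state is the conjunction of its $(n+1)$-type with the formulas $\widehat K_c\theta$, where $\theta$ is the formula for one of its $c$-children. Put

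$$\rho=\bigvee_{u\in F}\rho_u,\qquad\psi_A=\bigwedge_{c\in A}K_c\widehat K_c\rho .$$

Every state in the image of a copy satisfies $\psi_A$.

Let $M$ be a model containing a copy. Relate $x\in M^{\psi_A}$ to $u\in F$ when $(M,x)\equiv_n(F,u)$. We show that this is a bisimulation between $M^{\psi_A}$ and $F$. Related states agree on all variables, since $Q=P$.

Let $x$ be related to $u$, and let $c\in A$. There are a copy $g$ and a state $v$ with $g(v)\sim_cx$. The class $[x]_c$ of $M$ realises the same $n$-types as $[v]_c$. Each of these types is realised in $g([v]_c)$, and so by a state of $[x]_c$ that survives the announcement. Moreover, $u$ is $n$-bisimilar, and hence bisimilar, to a member of $[v]_c$. So $[u]_c$ realises these same types. This gives both Back and Forth.

Consequently $\rho_w\to\langle A\rangle\Phi$ is valid. The formula $\rho_w$ is true at $(F,w)$, so it is satisfiable in every dense class. ∎

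It remains to encode computations in finite tree models, using one variable $p$ and two agents $a,b$. We use a tree that carries two tracks of labels. Erasing either track leaves a tree with a mirror symmetry, and the two mirrors stand at neighbouring places. A configuration is reflected back and forth between the two halves of the tree, and advances one step each time it changes track.

**Machines.** We consider deterministic Turing machines started on a blank one-way infinite tape. We assume that they never move off the left end, and accept only with the head on the first cell. The set of such machines that accept and the set of those that reject are recursively inseparable. Fix one machine.

Let $C_t$ list the first $t+2$ cells at time $t$, with the machine's state attached to the scanned cell. Put $\omega_t=\#^{t+2}\,C_t\,\lhd$, where $\#$ and $\lhd$ are new letters. Let $\Gamma$ be the resulting alphabet and $\sqcup$ the blank. The transition table gives a function $f:\Gamma^3\to\Gamma$, with $f(\gamma,\#,\gamma')=\#$, such that for every non-halting $\omega_t=\gamma_1\cdots\gamma_n$,

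$$\omega_{t+1}=\#\,\#\,f(\gamma_1,\gamma_2,\gamma_3)\cdots f(\gamma_{n-2},\gamma_{n-1},\gamma_n)\,\sqcup\,\lhd.\tag{4}$$

**Marks.** A *label* is a pair $(k,\gamma)\in\mathbb Z_3\times\Gamma$, consisting of a *position* and a *letter*. Positions are always read modulo 3. The *marks* are "side 0", "side 1", and "label $\ell$ on track $j$" for each label $\ell$ and each $j\in\{0,1\}$. Number them $0,\dots,m-1$, and define

$$\begin{aligned}
\Diamond\theta&=(p\wedge\widehat K_a(\neg p\wedge\theta))\vee(\neg p\wedge\widehat K_b(p\wedge\theta)),\\
h_k&=\Diamond^k\top\wedge\neg\Diamond^{k+1}\top,\\
\mathit{Low}&=\neg\Diamond^{2m+1}\top,\\
\kappa_i&=\neg p\wedge h_{2m+1}\wedge\Diamond h_{2i}\qquad(i<m).
\end{aligned}$$

Here $\Diamond$ is the diamond of a directed relation, which leads from $p$-states to $\neg p$-states along $\sim_a$, and from $\neg p$-states to $p$-states along $\sim_b$. An $a$-class *carries* mark $i$ if it contains a state satisfying $\kappa_i$.

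**Vertices.** The following notions make sense in any model. A *vertex* is an $a$-class that carries exactly one side and at most one label on each track. Its *ports* are its $p$-states. Two vertices are *adjacent* if they have $b$-related ports.

For a vertex of side $s$, the label on track $s$ is its *input* and the label on track $1-s$ is its *output*. Either may be missing. A *$j$-centre* is a vertex of side $j$ with no input and with output $(1,\#)$.

Every vertex without input is *legal*. Let $x$ be a vertex of side $s$ with input $(k,\gamma)$. A vertex *follows* $x$ if it is adjacent to $x$ and has a label of position $k+1$ on track $s$. We call $x$ *legal* if the following hold.

- **(L1)** The letter $\gamma$ does not contain the rejecting state, and every vertex following $x$ has side $s$.
- **(L2)** Suppose that $y$ follows $x$ and $z$ follows $y$, and that their letters on track $s$ are $\gamma'$ and $\gamma''$. If $\gamma'$ does not contain the accepting state, then $y$ has output $(k+2,f(\gamma,\gamma',\gamma''))$.
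- **(L3)** If $\gamma=\lhd$, then $x$ has output $(k+1,\sqcup)$, and is adjacent to a vertex of side $s$ with no input and with output $(k+2,\lhd)$.

Being a vertex, a $j$-centre or a legal vertex is expressed by an epistemic formula. Indeed, there are finitely many marks, each detected by some $\widehat K_a\kappa_i$, and one passes to an adjacent vertex by $\widehat K_a(p\wedge\widehat K_b(p\wedge\cdots))$.

**The formula.** Let $\pi_{j,k}$ say that the current state is a port of a legal vertex with a label of position $k$ on track $j$, or that $k=0$ and it is a port of a $j$-centre. Let $I_j$ be the set of marks for labels on track $j$. The announcement that retains only track $j$ is

$$\chi_j=\mathit{Low}\vee\bigvee_{i\in I_j}\kappa_i\vee\bigvee_{k\ne k'}(\pi_{j,k}\wedge\widehat K_b\pi_{j,k'}).$$

For a non-empty word $\omega=\gamma_1\cdots\gamma_n$, let $\lambda_i$ be the formula $\widehat K_a\kappa_r$, where $r$ is the mark "label $(i,\gamma_i)$ on track $j$". Define $R_j(\omega)=R^1$, where

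$$R^n=\lambda_n,\qquad R^i=\lambda_i\wedge\widehat K_a(p\wedge\widehat K_b(p\wedge R^{i+1})).$$

Let $\mathit{Centre}_j$ say that the current state is a port of a $j$-centre. Let $\mathit{Exit}_j$ say that every vertex with a label on track $j$ and a port in the current $b$-class has side $j$ and output $(2,\#)$. With $\nu=\widehat K_b\widehat K_a\neg p$, put

$$\begin{aligned}
\mathit{Sym}&=K_ap\wedge[A](\widehat K_a\nu\to K_a\nu),\\
\Phi_j&=\mathit{Centre}_j\wedge\widehat K_a(\chi_j\wedge\mathit{Exit}_j)\wedge\langle\chi_j\rangle\mathit{Sym},\\
\Phi&=\Phi_0\wedge\widehat K_b\Phi_1\wedge\langle\chi_0\rangle\widehat K_bR_0(\omega_0).
\end{aligned}$$

The formula $\Phi$ is computable from the machine.

A *$j$-walk for* $\gamma_1\cdots\gamma_n$ is a sequence $y_1,\dots,y_n$ of legal vertices in which consecutive vertices are adjacent and $y_i$ has label $(i,\gamma_i)$ on track $j$. A state *starts* the walk if it is $b$-related to a port of $y_1$.

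**Lemma 2.20.** *Let $w$ be a port of a $j$-centre in any model $M$.*

1. *The state $w$ starts a $j$-walk for $\omega$ iff $(M,w)\models\langle\chi_j\rangle\widehat K_bR_j(\omega)$.*
2. *If $(M,w)\models\langle\chi_j\rangle\mathit{Sym}$ and $w$ starts a $j$-walk for $\omega$, then every state of $[w]_a$ satisfying $\chi_j$ starts one.*

*Proof.* Let $N=M^{\chi_j}$. The states satisfying one of the first two disjuncts of $\chi_j$ form a set closed under $\Diamond$-successors. So each $\kappa_i$ has the same value at these states in $M$ and in $N$. All other survivors are $p$-states. Hence, for $i\in I_j$, the formula $\kappa_i$ has the same extension in both models.

Consider a $p$-state whose $a$-class carries a mark. It satisfies $\Diamond^{2m+2}\top$ in $M$. So it can survive only through the third disjunct, in which case it is a port of a legal vertex. Every $\neg p$-state in its $b$-class satisfies $\Diamond^{2m+3}\top$ and is deleted.

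*Item 1.* Suppose that $w$ starts a walk. Consecutive vertices of the walk have different positions, and the centre, which counts as position 0, differs from $y_1$. So $w$ and the ports linking the vertices all survive, and they witness $\widehat K_bR_j(\omega)$ in $N$.

Conversely, suppose that this formula holds at $(N,w)$. The witness for the first $\widehat K_b$ is a $p$-state, since the class of $w$ carries a mark. This witness and the subsequent linking states are surviving $p$-states in classes carrying the required labels. So these classes are legal vertices, and they form a walk.

*Item 2.* Write $R=R_j(\omega)$. This formula is constant on $a$-classes and implies $\widehat K_a\neg p$. In $N$, let $a$ announce $K_a(K_ap\vee R)$, and let the other agents announce tautologies. The announcement retains whole $a$-classes, including that of $w$. Afterwards $\widehat K_a\neg p$ holds exactly where $R$ held before. So $\nu$ holds at a state of the class of $w$ iff $\widehat K_bR$ held there in $N$.

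By item 1, this is the case at $w$. By $\mathit{Sym}$, it is the case at every state of its class in $N$, and all these states are ports. Apply item 1 to each of them. ∎

**Lemma 2.21.** *If the machine rejects, then $\Phi$ is unsatisfiable.*

*Proof.* Suppose that $(M,w_0)\models\Phi$, and take $w_1\sim_bw_0$ satisfying $\Phi_1$. Let $c_j=[w_j]_a$. We show that for every time $t$ up to rejection, $w_j$ starts a $j$-walk for $\omega_t$, where $j=t\bmod2$. For $t=0$ this follows from the last conjunct of $\Phi$.

Assume it for $t$. By Lemma 2.20(2), a port of $c_j$ satisfying $\mathit{Exit}_j$ starts a $j$-walk $y_1,\dots,y_n$ for $\omega_t$. Then $y_1$ has side $j$ and output $(2,\#)$. By (L1), all the $y_i$ have side $j$, so the letters of $\omega_t$ are their input letters. By (L1) again, $\omega_t$ is not rejecting. It is not accepting either, since the machine rejects.

Condition (L2) now fixes the outputs of $y_2,\dots,y_{n-1}$. Condition (L3) fixes the output of $y_n$, and supplies an adjacent vertex $y_{n+1}$ of side $j$ with output $(n+2,\lhd)$. Both $c_j$ and $y_{n+1}$ are legal, since they have no input. By (4), the sequence $c_j,y_1,\dots,y_{n+1}$ is a $(1-j)$-walk for $\omega_{t+1}$, and $w_{1-j}$ starts it.

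This completes the induction. Its step also shows that no $\omega_t$ is rejecting, a contradiction. ∎

**Lemma 2.22.** *If the machine accepts, then $\Phi$ is true at a state of a finite tree model.*

*Proof.* Let the machine accept at time $T$, and put $L=T+3$. We first describe a tree of vertices with their marks.

- For each side $s$, take a path $d_0^s,\dots,d_L^s$ of vertices of side $s$. Give $d_k^s$ the input $(k,\#)$ if $k>0$, and the output $(k+1,\#)$ if $k<L$. Join $d_0^0$ to $d_0^1$.
- For each $t\le T$, with $s=t\bmod2$, attach to $d^s_{t+2}$ a path of vertices of side $s$. Their inputs spell $C_t\lhd$, with positions $t+3,t+4,\dots$. End the path with the vertex without input required by (L3). Assign outputs as (L2) and (L3) prescribe. For $t=T$, the first vertex of the path contains the accepting state, and we give it no output.
- Attach to $d_1^1$ a path of vertices of side 1 without inputs. Their outputs spell $C_0\lhd$, with positions $3,4,5$.

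We turn this tree into a model $F$ in which each vertex is an $a$-class. For each edge, add a $p$-state to both of its endpoints, and let these two states form a $b$-class. For each mark $i$ of a vertex, add a $\neg p$-state $z$ to the vertex, together with two new paths

$$u_0\sim_au_1\sim_bu_2\sim_a\cdots\sim_bu_{2m},\qquad v_0\sim_av_1\sim_bv_2\sim_a\cdots\sim_bv_{2i}.$$

On these paths $p$ holds exactly at even indices, and $\{z,u_0,v_0\}$ is a $b$-class. All other classes, including those of other agents, are singletons. All other variables are false.

Then $F$ is a finite tree model. Each state $z$ satisfies its own $\kappa_i$ and no other, and the states on the two paths satisfy $\mathit{Low}$. So the vertices carry exactly the intended marks.

The vertices following a vertex with input are its neighbours that lie further from the central edge and have an input. It follows that all vertices are legal. In particular, (L2) requires no output of $d_L^s$, because nothing follows it. The only $j$-centre is $d_0^j$.

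Let $w_j$ be the port of $d_0^j$ on the central edge. The other port of $d_0^j$ satisfies $\chi_j\wedge\mathit{Exit}_j$. The state $w_0$ starts a $0$-walk for $\omega_0$, through $d_0^1$, $d_1^1$ and the path in the third item. It remains to check $\langle\chi_j\rangle\mathit{Sym}$ at $w_j$.

In the component of $w_j$ in $F^{\chi_j}$, the vertices are $d_0^j$ and those connected to it through vertices labelled on track $j$. Only the ports on edges between these vertices remain, and only the marks of track $j$. So the class of $w_j$ consists of its two ports, and $K_ap$ holds.

Two branches leave $d_0^j$, one through $d_1^j$ and one through $d_0^{1-j}$. On track $j$, each is a path labelled $(1,\#),\dots,(L,\#)$ with further paths attached. For each $t\le T$ with $t\equiv j\pmod2$, a path spelling $C_t\lhd$ is attached at the $(t+2)$-th vertex, and there are no others. For the first branch this is immediate. For the second it follows from (4): the third item supplies $C_0\lhd$ when $j=0$, and the path with input $C_T\lhd$ is cut off on its output track.

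Hence the component has an automorphism exchanging the two ports of $d_0^j$. These ports are bisimilar, and stay so after every announcement true at $w_j$. They therefore agree on $\nu$ after every such announcement, which gives $\mathit{Sym}$. ∎

**Proposition 2.23.** *If $P$ is finite and non-empty, then the logic of every dense class is undecidable. Consequently, no dense class admits a computable translation of all formulas into equivalent epistemic formulas.*

*Proof.* Let $\mathcal C$ be dense. If the machine rejects, then $\neg\langle A\rangle\Phi$ belongs to the logic of $\mathcal C$, by Lemma 2.21. If the machine accepts, then it does not, by Lemmas 2.22 and 2.19. A decision procedure would therefore separate accepting from rejecting machines.

A computable translation would reduce the logic of $\mathcal C$ to epistemic validity, which is decidable. ∎

The only quantifier used in this proof is $[A]$, which is equivalent to $[\!\langle A\rangle\!]$. So the proposition holds for **GAL** and for **CAL** separately.

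It also applies to the set of formulas true throughout comeagrely many models of $\mathbb M$. There are countably many formulas, so this set is the logic of a single comeagre class. That class is dense by Lemma 2.15, whose proof does not depend on the size of $P$.

## 3 Conclusion

For at least two agents and a non-empty, at most countable set of variables, group and coalition announcements can be effectively eliminated over a dense class of models exactly when the set of variables is infinite. In that case there is only one logic in which they are eliminated. It extends the validities of **CoRGAL**, is decidable, and describes a comeagre set of tree models. The known failures of the sequential definition of coalition announcements, and of their composition, are then confined to a meagre set of such models.

Two questions remain. For finitely many variables we have excluded computable reductions, and we do not know whether a non-computable one exists. For infinitely many variables, the uniqueness proof uses the relativised operator to isolate the inner quantifier of a coalition announcement. We do not know whether uniqueness holds when only the formulas of **CAL** are required to have epistemic equivalents.

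## Appendix A. Proof of Lemma 2.6

*Item 1.* Let $\varphi$ have modal depth $n$. By the definition of $E_B\varphi$, there is a pointed model $(N,v)$ satisfying $\varphi$ with $(M,w)\succeq_n(N,v)$. Write $d(u)$ for the number of parent steps from $u$ to $w$.

We construct $U$ level by level. Along with it we construct a map $g$ from its members of depth at most $n$ to $N$, such that $u\succeq_{n-d(u)}g(u)$. Start with $w\in U$ and $g(w)=v$.

Suppose that $u\in U$ has depth $k<n$ and heads its $a$-class. Choose $v_1,\dots,v_r$ representing all the $(n-k-1)$-types in $[g(u)]_a$. By Back, there are $u_i\in[u]_a$ with $u_i\succeq_{n-k-1}v_i$. By ampleness, we may take them to be distinct children of $u$. Put them into $U$, with $g(u_i)=v_i$. If $a\notin B$, put all the other $a$-children of $u$ into $U$ as well, and choose their images in $[g(u)]_a$ by Forth.

Finally, add all descendants of the members of depth $n$. The resulting set has the required closure properties.

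We show by induction on $j$ that

$$(M|U,u)\equiv_j(N,g(u))\qquad\text{whenever }u\in U\text{ and }j\le n-d(u).$$

The two states agree on $Q$, which settles $j=0$. Let $j>0$ and $a\in A$, and let $h$ be the head of $[u]_a$. Then $h\in U$ and $d(h)\le n-j$, so this class was treated in the construction. Its members in $U$ have depth at most $n-j+1$. Their images lie in $[g(h)]_a=[g(u)]_a$ and represent all the $(j-1)$-types there. By the induction hypothesis, the $a$-class of $u$ in $M|U$ and the $a$-class of $g(u)$ realise the same $(j-1)$-types. This proves the claim for $j$.

Taking $u=w$ and $j=n$ gives $(M|U,w)\models\varphi$.

*Item 2.* A $B$-refinement relation is included in every $\succeq_n$, which gives the direction from right to left.

For the converse, unravel $(M,w)$ as follows. The states are the words

$$(a_1,u_1,i_1)\cdots(a_k,u_k,i_k)$$

such that $w\sim_{a_1}u_1\sim_{a_2}\cdots\sim_{a_k}u_k$, consecutive agents differ, and each $i_j$ is a natural number. A word has the valuation of its last state, which is $w$ for the empty word. An $a$-class consists of a word not ending with agent $a$ and its one-step extensions by $a$.

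The last-state map sends each class onto a class of $M$, taking every value infinitely often. So the unravelling is an ample tree model bisimilar to $(M,w)$. If $M$ is countable, its frame is isomorphic to $\mathbb T$.

If $(M,w)\models E_B\varphi$, item 1 applies to the unravelling. The restriction to $U$ satisfies $\varphi$, and the last-state map shows that it is a $B$-refinement of $(M,w)$. ∎
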